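# Robust Empty Repositioning Without Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage robust models of empty repositioning accept a plan if it can be repaired once all forecast errors are known. An operator must dispatch before then. We study the multistage problem, in which each move depends only on the past. On an arbitrary time-space network, when the total absolute error in each period is bounded and may fall at any depots, we characterize the recoverable plans exactly. The conditions are cut inequalities that multiply each period's budget by a number of connected components. Policies built from spanning trees recover every recoverable plan, and a fractional plan of least nominal cost can be found in polynomial time.

We then size a closed fleet on uncapacitated lanes with fixed symmetric travel times $\tau$. Suppose that at most $\kappa(n)$ loads, between arbitrary depots, occur in any $n$ consecutive periods, where $\kappa$ is subadditive and loaded trips are no faster than empty ones. The smallest fleet that serves every load immediately is $\kappa(\ell_{\max})+\sum_e\kappa(\tau(e))$. Here $\ell_{\max}$ is the longest load duration, and the sum is over a minimum spanning tree.

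## 1 Introduction

A carrier that owns containers, railcars or trailers must keep enough of them empty, and in the right places, to accept loads that it did not forecast. A separate reserve at every depot is safe but expensive. A pooled reserve is cheaper, but empties take time to travel, and they must leave before the operator knows where the next shortage will occur.

Erera, Morales and Savelsbergh (2009) gave this trade-off a robust formulation. They seek a cheapest plan that can be repaired, by limited reactive moves, for every realization in an uncertainty set. They show that a plan qualifies exactly when the inventory of each inbound-closed node set covers its *vulnerability*, the largest shortfall that the set can suffer. Their aim is to keep a rolling-horizon operation feasible.

A two-stage model cannot guarantee this, because it chooses the repair with the whole realization in view. Suppose that a hub holds one spare container, that $m-1$ other depots are one period away, and that one of the $m$ depots will need an extra container next period. The two-stage model accepts this plan. A dispatcher needs $m$ spares. The multistage model that describes the dispatcher has a state variable for every depot and every period of transit, and it is usually approximated by restricting the policy.

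This paper solves the multistage model exactly for budgets on total absolute deviation. The main idea is that a set of depots stops acting as a pool once too little time remains to move resources among them. It then falls into pieces, and each piece needs its own reserve. Counting these pieces gives necessary conditions, and a packing of spanning trees shows that they suffice. We obtain the following results.

- **Exact conditions.** With a separate budget for each period, and no other limit on the error at a depot, we characterize recoverability on every time-space network, including those with capacitated reactive lanes. Rules affine in the shortfalls lose nothing, and the fractional planning problem is polynomially solvable (Theorem 1 and Corollary 1).

- **The value of hindsight.** Under these budgets, a plan on $m$ depots is recoverable if it passes the two-stage test from every starting period with budgets enlarged by the factor $1+\frac12\log_2m$. The factor is best possible when $m$ is a power of two (Theorem 2).

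- **Correlated errors.** An unplanned load removes a resource at one depot and later returns it at another. Erera et al. left this correlation for future research. We give exact conditions under period budgets when reactive lanes are uncapacitated and loads have a common duration long enough to cross the network (Theorem 3).

- **Fleet size.** On stationary uncapacitated lanes, with loads possible between all depots, we find the smallest fleet that never fails. The formula is exact when travel times are symmetric or the budget is linear (Theorem 4). With limits at individual depots, concave budgets and a common load duration, a hub policy is within a constant factor of optimal on planar and doubling metrics (Theorem 5).

As in Erera et al., reactive moves are restricted but not costed. The exact results do not cover binding intervals at individual depots. With such intervals, even checking a plan is coNP-hard (Proposition 2).

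Section 2 reviews earlier work, and Section 3 develops the model and a general necessary condition. Section 4 treats repositioning plans, and Section 5 treats fleet size.

## 2 Related Literature

Atamtürk and Zhang (2007) characterize two-stage robust network flows by cuts and show that separation is NP-hard under budget uncertainty. Shu and Song (2014) study two-stage container deployment with $\ell_1$, $\ell_2$ and $\ell_\infty$ uncertainty, and find the first case polynomially solvable. Bakir et al. (2022) develop a robust rolling-horizon framework for empty repositioning and evaluate it computationally. Lorca et al. (2016) show, for power systems, that a two-stage robust plan may be impossible to execute sequentially.

Affine policies were introduced to robust optimization by Ben-Tal et al. (2004). They are optimal for two-stage problems over a simplex (Bertsimas and Goyal, 2012) and for certain multistage problems with one uncertain parameter per stage (Bertsimas et al., 2010; Iancu et al., 2013). These results do not cover a product of simplices acting on a multidimensional state, which is our case. El Housni and Goyal (2021) give approximation guarantees for two-stage problems with nonnegative recourse matrices. They show that affine policies can be arbitrarily poor with network recourse, and ask for guarantees in that setting. Theorem 1 gives a class of multistage network problems with no loss.

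Blanchini et al. (1997, 2000) study feedback control of storage networks under unknown but bounded demand. Graves and Willems (2000) place safety stock under demand bounds, taking the supply network and the base-stock form of the policy as given. We optimize over all routes and all policies.

For known loads, minimum fleet size is a flow or matching problem (Dantzig and Fulkerson, 1954; Vazifeh et al., 2018). Stochastic treatments include the hub-and-spoke model of Du and Hall (1997) and the fluid analysis of Braverman et al. (2019). Our window budgets are the arrival envelopes of Cruz (1991). We know of no earlier exact formula for the fleet that they require.

Our combinatorial tools are classical. The inequalities of Theorem 1 are relatives of the tree-packing conditions of Tutte (1961) and Nash-Williams (1961). Theorem 4 uses the dual of the arborescence algorithm of Edmonds (1967) and Fulkerson (1974). Theorem 5 uses radii in the manner of Mettu and Plaxton (2003).

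## 3 A Framework for Recovery Without Hindsight

Let $D$ be a set of $m$ depots, and number the periods $1,\dots,\rho$. Node $v_t^d$ represents depot $d$ in period $t$. Let $\mathcal V$ be the set of these nodes, and let $V_t^d=\{v_1^d,\dots,v_t^d\}$. The set $I$ contains the inventory arcs $a_t^d=(v_t^d,v_{t+1}^d)$, where $v_{\rho+1}^d$ is a common sink $s$. The set $R$ contains repositioning arcs, each leading to a strictly later period. A *plan* $x$ is a nonnegative flow meeting the integer nominal net supplies $b$, at cost $c^Tx$. Plans are integer unless we call them fractional.

A subset $R'\subseteq R$ is *reactive*. On $a\in R'$ the operator may add a flow $0\le w(a)\le u(a)$, where $u(a)\in\mathbb Z_+\cup\{\infty\}$. Put $u=\infty$ on $I$ and $\mathcal B=I\cup R'$. For $X\subseteq\mathcal V$ we write

- $E(X)$ for the arcs of $\mathcal B$ with head in $X$;
- $\mathcal B[X]$ for those with both ends in $X$, and $\Delta^{\rm in}(X)=E(X)\setminus\mathcal B[X]$;
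- $x[X]$ for the flow of $x$ on inventory arcs leaving $X$.

For any vector $z$, $z(S)$ is its sum over $S$.

In period $t$ the operator learns an integer perturbation $\delta^t$ of the net supplies, supported on nodes of periods $t$ and later. The sequence $(\delta^1,\dots,\delta^\rho)$ belongs to an uncertainty set $\varphi$. A *policy* then chooses $w$ on the reactive arcs departing in period $t$, as a function of $\delta^1,\dots,\delta^t$. The resulting inventory on $a_t^d$ is

$$x(a_t^d)+\sum_{v\in V_t^d}\Big(\sum_{t'\le t}\delta^{t'}(v)+w^{\rm in}(v)-w^{\rm out}(v)\Big).\tag{1}$$

The *projected inventory* on a future arc is the value that (1) would take with no further perturbations or reactive moves.

**Definition 1 (Recoverable Plan)** *A plan is recoverable if some policy keeps (1) nonnegative for all $d$, all $t$ and all sequences in $\varphi$.*

Our lower bounds allow fractional moves. The policies that attain them use whole resources.

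**Definition 2 (Cut and Components)** *A cut is a pair $(U,K)$ with $U\subseteq\mathcal V$ and $K\subseteq\mathcal B[U]$, such that every arc of $E(U)\setminus K$ has finite capacity. Its $t$-components are the connected components, ignoring directions, of the graph formed by the nodes of $U$ in periods $t$ and later and the arcs of $K$ between them. Their number is $\omega_t(U,K)$.*

Inventory arcs have infinite capacity, so $U$ contains, with each node, all earlier nodes of the same depot. A $t$-component therefore contains all nodes of $U$ at its depots from period $t$ onward. Each $(t+1)$-component lies in one $t$-component, its *parent*. If all capacities are infinite, then $K=E(U)$, and the cuts are the inbound-closed sets of Erera et al. We then write $\omega_t(U)$.

**Proposition 1** *Fix a cut $(U,K)$. For every $t$, assign a period-$t$ perturbation $\delta^C$ to each $t$-component $C$. Suppose that the perturbations along every chain $C_1\supset\dots\supset C_t$ of successive components begin a sequence in $\varphi$. If $x$ is recoverable, then*

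$$x[U]+u(E(U)\setminus K)\ \ge\ -\sum_C\delta^C(C).$$

**Proof:** Fix a successful policy and a $t$-component $C$. Run the policy through period $t-1$ on the perturbations assigned to the ancestors of $C$. Let $Y(C)$ be the projected inventory on the inventory arcs leaving $C$, plus the capacity of the arcs of $E(C)\setminus K$ that depart in period $t$ or later.

Now reveal $\delta^C$, which changes this projected inventory by $\delta^C(C)$. A move departing in period $t$ increases it only if its head is in $C$ and its tail is not. Such an arc is not in $K$, so its capacity was counted in $Y(C)$.

After period $t$, the projected inventory consists of that of the children of $C$ and of the actual inventories at depots whose last node in $C$ is in period $t$. The latter are nonnegative. The counted arcs that depart after period $t$ are divided among the children. Hence

$$Y(C)+\delta^C(C)\ \ge\sum_{C'\text{ child of }C}Y(C').$$

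Sum over all components. The terms $Y$ cancel except for those of the 1-components, which total $x[U]+u(E(U)\setminus K)$. □

Sibling components belong to different scenarios, so each may use the full budget. The policy must prepare for all of them.

## 4 Multistage Robust Empty Repositioning

### 4.1 The Inventory-Pooling Problem with Period Budgets

Let $k_1,\dots,k_\rho$ be nonnegative integers. Under *period budgets*, $\delta^t$ is any integer vector on the nodes of period $t$ with $\|\delta^t\|_1\le k_t$.

Let $H_t$ be the graph formed by $s$, the nodes of periods $t$ and later, and the arcs of $\mathcal B$ between them. Trees and forests are understood without regard to direction. The inventory arcs of $H_t$ form a spanning tree of it.

For a spanning tree $T$ of $H_t$ and a node $v$ of $H_t$, let $e_{T,v}$ be the incidence vector of the arcs of $T$ that point toward $v$. These are the arcs whose head is nearer to $v$ in $T$ than their tail.

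**Definition 3 (Tree Policy)** *A tree policy consists of a fixed flow $f$ and, for each $t$, a list of $k_t$ spanning trees of $H_t$. Each unit of shortfall in period $t$ is assigned to a different tree $T$ on that list, and $v(T)$ is the node where it occurs. An unassigned tree has $v(T)=s$. On reactive arcs the policy ships*

$$y=f+\sum_T e_{T,v(T)}.\tag{2}$$

An arc departing in period $t$ lies only in trees of periods up to $t$, so (2) uses no future information.

**Theorem 1** *Under period budgets, the following are equivalent for a plan $x$:*

*(a) $x$ is recoverable;*

*(b) every cut $(U,K)$ satisfies*

$$x[U]+u(E(U)\setminus K)\ \ge\ \sum_{t=1}^{\rho}k_t\,\omega_t(U,K);\tag{3}$$

*(c) $x$ is recovered by an integer tree policy;*

*(d) $x$ is recovered by a policy affine in the shortfalls $\max\{-\delta^t(v),0\}$.*

Without capacities, the two-stage conditions of Erera et al. for this uncertainty set read $x[U]\ge\sum_tk_t\min\{\omega_t(U),1\}$. Removing hindsight thus removes the truncation at 1.

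The proof uses three known facts, all found in Schrijver (2003).

1. *Discrete separation* (Frank, 1982). Let $p\le r$ be integer set functions vanishing on $\emptyset$, with $p$ supermodular and $r$ submodular. Then some integer vector $z$ satisfies $p(J)\le z(J)\le r(J)$ for all $J$.
2. *Matroid union.* Let $r$ be a sum of matroid rank functions. A nonnegative integer vector with $z(J)\le r(J)$ for all $J$ is a sum of incidence vectors of independent sets, one from each matroid.
3. *Flow feasibility.* Integer net supplies $\beta$ with zero sum can be met by an integer flow if and only if, for every node set $X$, $\beta(X)$ plus the capacity entering $X$ is nonnegative.

**Proof:** Each of (c) and (d) implies (a). For (a)⇒(b), apply Proposition 1, assigning to each $t$-component a shortfall of $k_t$ at one of its period-$t$ nodes. We now assume (b) and construct the policies.

*Step 1: choosing the trees.* For $v=v_t^d$, put

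$$\mu(v)=x(a_t^d)-x(a_{t-1}^d),\qquad \bar k(v)=k_1+\dots+k_t,$$

where $x(a_0^d)=0$. For $J\subseteq\mathcal B$, let $r_t(J)$ be the largest size of a forest of $H_t$ contained in $J$, and let $r=\sum_tk_tr_t$. For a cut we have $x[U]=\mu(U)$ and $\sum_tk_t\omega_t(U,K)=\bar k(U)-r(K)$.

Obtain $\bar u$ from $u$ by replacing $\infty$ with an integer exceeding $\max_X(\bar k(X)-\mu(X))$. Then

$$\bar k(X)-\mu(X)-\bar u(E(X)\setminus J)\le r(J)\qquad\text{for all }X\subseteq\mathcal V,\ J\subseteq\mathcal B[X].\tag{4}$$

Indeed, this is (3) if $(X,J)$ is a cut, and otherwise the left side is negative. For $J\subseteq\mathcal B$ define

$$p(J)=\max_{X\subseteq\mathcal V}\big\{\bar k(X)-\mu(X)-\bar u(E(X))+\bar u(J\cap\mathcal B[X])\big\}.$$

The first three terms are modular in $X$. The last is a nonnegative combination of products of indicators, and so is supermodular in the pair $(X,J)$. Partial maximization preserves supermodularity, so $p$ is supermodular. Taking $X=\emptyset$ gives $p\ge0$. By (4) and the monotonicity of $r$, we have $p\le r$.

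Discrete separation gives an integer $z^0$ with $p(J)\le z^0(J)\le r(J)$ for all $J$. In particular $z^0\ge0$. Let $z^1=\min\{z^0,\bar u\}$. Given $X$, take $J=\{a\in\mathcal B[X]:z^0(a)\le\bar u(a)\}$. Then

$$z^1(\mathcal B[X])=z^0(J)+\bar u(\mathcal B[X]\setminus J)\ \ge\ \bar k(X)-\mu(X)-\bar u(\Delta^{\rm in}(X)).$$

By matroid union, $z^1$ is a sum of forests, $k_t$ of them in $H_t$ for each $t$. Complete each to a spanning tree by adding inventory arcs. The sum $z$ of these trees satisfies $z\le u$ and

$$\mu(X)-\bar k(X)+z(\mathcal B[X])+u(\Delta^{\rm in}(X))\ge0\qquad\text{for all }X\subseteq\mathcal V.\tag{5}$$

*Step 2: choosing the fixed flow.* We seek $0\le f\le u-z$ on $\mathcal B$ with net outflow

$$\beta(v)=\mu(v)-\bar k(v)+z(E(\{v\}))$$

at every $v\in\mathcal V$, the sink taking the balance. For $X\subseteq\mathcal V$, the flow feasibility condition is exactly (5). Any proper node set containing $s$ is entered by an inventory arc, which has infinite capacity. So an integer $f$ exists.

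*Step 3: checking the policy.* At a node $v'$ of $H_t$, the net outflow of $e_{T,v}$ is

$$1-\mathbf 1[v'=v]-|\{a\in T:\ a\text{ has head }v'\}|.\tag{6}$$

To see this, root $T$ at $v$. An arc between $v'$ and a child carries flow exactly when it enters $v'$. The arc between $v'$ and its parent carries flow exactly when it leaves $v'$.

A node $v'\in\mathcal V$ lies in exactly $\bar k(v')$ trees. Adding (6) over these trees to $\beta(v')$ shows that the net outflow of $y$ at $v'$ is $\mu(v')$ minus the shortfall at $v'$. Moreover, $0\le y\le f+z\le u$. Sum the balance equations over $V_t^d$. The inventory (1) then equals $y(a_t^d)$ plus the positive perturbations received at $d$, and is nonnegative. This proves (c).

Finally, average (2) over all assignments of shortfall units to trees. A period-$t$ tree is assigned to $v_t^d$ with probability equal to the shortfall there divided by $k_t$. The average is therefore affine in the shortfalls, and it is feasible by convexity. This proves (d). □

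The proof never uses $x\ge0$, so the theorem also applies to projected inventories of either sign. Scaling $x$, $u$ and $k$ by a common denominator extends the equivalence of (a) and (b) to rational plans.

**Corollary 1** *Under period budgets, each of the following can be done in polynomial time.*

*(i) Decide whether a plan is recoverable, and if so construct a tree policy.*

*(ii) Find a recoverable fractional plan of least cost.*

*(iii) Round that plan, without raising its cost, to an integer plan that is recoverable once one extra resource is held at each depot.*

*(iv) Find cheapest integer flows on $R\setminus R'$ in the variant where only these flows are planned and costed, and all flow on $R'$ is left to the policy.*

**Proof:** Cuts are closed under componentwise union and intersection. On this family the slack in (3) is

$$\mu(U)-\bar k(U)+r(K)+u(E(U)\setminus K),$$

which is submodular. Thus (3) can be separated in polynomial time, and the ellipsoid method gives (ii) (Grötschel et al., 1981). The three facts used above have polynomial algorithms, with trees listed by multiplicity (Schrijver, 2003). This gives (i).

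For (iii), flow integrality gives an integer plan between $\lfloor x\rfloor$ and $\lceil x\rceil$ of no greater cost. With the extra resources its inventories dominate those of $x$, so (3) holds.

For (iv), let $g(U)=\max_K\{\sum_tk_t\omega_t(U,K)-u(E(U)\setminus K)\}$. This function is supermodular on the sets $U$ that occur in cuts. Condition (3) says that the net planned repositioning flow out of $U$ is at most $b(U)-g(U)$. This is a submodular flow problem, which is integral (Edmonds and Giles, 1977) and polynomially solvable. □

A policy may make precautionary moves before any error appears. An operator who wants such moves charged to the plan can require a *patient* policy, which makes no reactive move before the first nonzero perturbation.

For each $t_0$, form the *instance starting at $t_0$* by deleting reactive arcs that depart earlier and setting earlier budgets to zero. A patient policy must recover each of these instances. Conversely, if all are recoverable, one can wait for the first perturbation and then use the corresponding policy. Imposing (3) for all $\rho$ instances therefore characterizes patient recoverability, and (ii) and (iii) carry over.

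### 4.2 The Value of Hindsight

The example of Section 1 shows that a single two-stage test can understate the required reserve by a factor of $m$. Applying the test from every starting period removes most of this error.

**Theorem 2** *Let $\gamma=1+\frac12\log_2m$. Suppose that, for every $t_0$, the plan $x$ can be repaired with hindsight in the instance starting at $t_0$ with period budgets $\lceil\gamma k_t\rceil$. Then a patient policy recovers $x$ under the budgets $k_t$. If $m$ is a power of two, no smaller factor has this property.*

**Proof:** Fix a cut. For a $t$-component $C$, define $Y(C)$ as in Proposition 1, but with no earlier perturbations or moves. Let $m(C)$ be its number of depots. Let $h(C)$ be the sum of the budgets from $t$ through the last period of $C$, and let $N(C)=k_t+\sum_{C'}N(C')$, summed over its children.

Since $x\ge0$, $Y(C)$ is at least the sum of $Y$ over the children. Also $Y(C)\ge\gamma h(C)$. To see this, apply the hypothesis with $t_0=t$, placing every shortfall at a depot that remains in $C$ longest.

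We claim that

$$N-h\le\frac{Y}{2\gamma}\log_2m\tag{7}$$

for every component, with its own values of $N,h,Y,m$. Extend these quantities to collections of siblings by adding $N$, $Y$ and $m$ and taking the largest $h$. The bound $Y\ge\gamma h$ persists. Merging two collections increases the total of $N-h$ by

$$\min\{h_1,h_2\}\le\frac{\min\{Y_1,Y_2\}}{\gamma}\le\frac1{2\gamma}\Big(Y_1\log_2\frac{m_1+m_2}{m_1}+Y_2\log_2\frac{m_1+m_2}{m_2}\Big),$$

because $(m_1+m_2)^2\ge4m_1m_2$. So merging preserves (7). Passing from all the children to their parent leaves $N-h$ unchanged and does not decrease $Y$ or $m$. A childless component has $N=h$. The claim follows by induction.

Together with $h\le Y/\gamma$, (7) gives $N(C)\le Y(C)$. Summing over the $t_0$-components, and using $x\ge0$, gives (3) for the instance starting at $t_0$.

For sharpness, let the $m=2^L$ depots be the leaves of a complete binary tree. Two depots whose lowest common ancestor has height $j$ are $2^{j-1}$ periods apart, with uncapacitated reactive departures in every period. Take $\rho=m$ and $k_t=k$, and let the plan hold $y$ resources at each depot.

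For $n\le m$, at least $n$ depots lie within $n-1$ periods of any depot. An inbound-closed set spanning $n$ periods from $t_0$ thus holds at least $ny$ resources. By the two-stage cut conditions, the plan passes every test with period budgets $y$. However,

$$\sum_t\omega_t(\mathcal V)=m+\sum_{j=1}^L2^{j-1}\frac m{2^j}=\gamma m,$$

so recoverability requires $y\ge\gamma k$. For $\gamma'<\gamma$, take $y=\lceil\gamma'k\rceil$ with $k$ large. □

### 4.3 Uncertainty Sets with Binding Intervals

Theorem 1 lets any depot absorb the whole budget. The following fact, a variant of the hardness found by Atamtürk and Zhang (2007), shows why some restriction on the uncertainty set is needed.

**Proposition 2** *If bounds $|\delta^t(v)|\le\hat b(v)$ are added to the period budgets, then deciding recoverability is coNP-hard.*

**Proof:** Given a graph and $q\ge4$, put $Q=\binom q2$, $\rho=2$, $k_1=qQ$ and $k_2=0$. Each vertex is a depot with $\hat b=0$ that holds $Q-1$ resources. Each edge is a depot with $\hat b=q$ that holds $q$ resources, all needed for nominal demand in period 2. Uncapacitated reactive arcs lead from vertices to their incident edges.

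By flow feasibility, recovery fails exactly when some edge set $S$, spanning $n$ vertices, has $q\min\{|S|,Q\}>n(Q-1)$. This is impossible for $n>q$, since $Q\ge q+1$. It is impossible for $n<q$, since then $q|S|\le nq(q-2)/2\le n(Q-1)$. For $n=q$ it holds exactly when $S$ is a clique. □

### 4.4 Joint Realizations Caused by Loads

Now suppose that at most $k_t$ unplanned loads occur in period $t$. Each takes a resource from any depot and returns it in period $t+\ell$ to any depot, possibly the same one. The destination is announced with the load. Returns after period $\rho$ are ignored.

Call the network *$\ell$-connected* if, whenever $t+1+\ell\le\rho$, the head of each arc of $\mathcal B$ departing in period $t$ has a directed path in $\mathcal B$ to every node of period $t+1+\ell$.

**Theorem 3** *Suppose that reactive arcs are uncapacitated and the network is $\ell$-connected. A plan is recoverable against unplanned loads if and only if, for every inbound-closed $U$ and every depot $j$,*

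$$x[U]+\sum_{t:\ v_{t+\ell}^j\in U}k_t\ \ge\ \sum_tk_t\,\omega_t(U).\tag{8}$$

**Proof:** For necessity, apply Proposition 1, assigning to each $t$-component $k_t$ loads from one of its depots to $j$. If $v_{t+\ell}^j\in U$, this node lies in exactly one $t$-component.

For sufficiency, let $\chi_t(U)=1$ if $t+\ell\le\rho$ and $U$ contains every node of period $t+\ell$, and let $\chi_t(U)=0$ otherwise. Let $P_t[U]$ be the projected inventory leaving $U$ at the start of period $t$. We maintain

$$P_t[U]\ge\sum_{t'\ge t}k_{t'}\big(\omega_{t'}(U)-\chi_{t'}(U)\big)\tag{9}$$

for all inbound-closed sets of the network from period $t$ onward. For $t=1$ this is (8), with $j$ a depot having the fewest nodes in $U$.

We may assume that exactly $k_t$ loads occur, since a fictitious load from a depot to itself only withholds a resource. Once the loads are known, form an auxiliary instance on periods $t,\dots,\rho$. It treats their returns as known supplies. For each $t'>t$, it also adds a known supply $k_{t'}$ at one fixed depot in period $t'+\ell$. Its withdrawals follow the period budgets.

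By (9), this instance satisfies (3). Use the first decision of its tree policy, applied to the actual origins. Inventories in period $t$ are then nonnegative. The rest of the auxiliary instance is recoverable, and so satisfies (3).

Let $U$ be inbound-closed from period $t+1$ onward. If $U$ has no node in period $t+1+\ell$, it contains none of the added supplies, and (9) for $t+1$ follows from the auxiliary inequality.

Otherwise, $\ell$-connectivity implies that $U$ contains the head of every arc departing in period $t$. Add all period-$t$ nodes to obtain an inbound-closed set $U^+$. Every move just made has both ends in $U^+$, so

$$P_{t+1}[U]\ge P_t[U^+]-k_t\big(1-\chi_t(U^+)\big).$$

Since $\omega_t(U^+)\ge1$, (9) for $t+1$ follows from (9) for $t$. □

It is therefore enough to check the $m$ cases in which all loads share a destination. The added term in (8) is modular, so separation takes $m$ submodular minimizations. That term is also the exact saving from recognizing the correlation.

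## 5 Using the Conditions to Size a Fleet

We now consider an unlimited horizon with no nominal flows. There are $m\ge2$ depots. Empties may leave $i$ for $j$ in any period and in any number, with integer travel time $\tau(i,j)\ge1$.

A load from $i$ to $j\ne i$ must receive an empty at $i$ in the period $t$ in which it is requested. Its destination is known at that time. The resource becomes available at $j$ in period $t+\ell(i,j)$, where $\ell(i,j)\ge\tau(i,j)$. Let $\ell_{\max}$ be the largest load duration.

A sequence of loads is *admissible* if any $n$ consecutive periods contain at most $\kappa(n)$ loads. The function $\kappa$ is integer, nondecreasing and subadditive, with $\kappa(0)=0$ and $\kappa(1)\ge1$. Let $F^*$ be the smallest fleet, initially placed as the operator wishes, for which some policy serves every admissible sequence.

**Definition 4 (Packed Hierarchy)** *A hierarchy is a finite rooted forest whose members are nonempty sets of depots, with repetitions allowed. The roots are disjoint, and the children of a member are disjoint subsets of it. The hierarchy is $\lambda$-packed if, for all $i\ne j$, at most $\lambda(i,j)$ members contain $j$ but not $i$.*

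The members containing a depot $d$ form a path from a root. Let $h(d)$ be their number. Roots have depth 1.

**Proposition 3** *In a $\tau$-packed hierarchy, assign to each member $\sigma$ of depth $t$ some period-$t$ loads that start in $\sigma$. Suppose that each such load from $i$ to $j$ has $j\notin\sigma$ or $t+\ell(i,j)>h(j)$. Suppose also that the loads along every path from a root are admissible. Then $F^*$ is at least the total number of assigned loads.*

**Proof:** Take a sufficiently long finite horizon, and let $x$ hold the fleet at its initial depots. Put $U=\{v_t^d:t\le h(d)\}$.

Consider an arc from $v_t^i$ to a node of $U$ at depot $j\ne i$. Then $t\le h(j)-\tau(i,j)$, so at least $t$ members contain both $i$ and $j$. Hence $i$ and $j$ lie in the same member of depth $t$. It follows that $U$ is inbound-closed, and that the depots of each $t$-component lie in a single member of depth $t$.

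Give each component the loads of that member. Among the $t$-components within $\sigma$, each load of $\sigma$ starts in exactly one and returns in none. Proposition 1 gives the result, since $x[U]$ is at most the fleet size. □

### 5.1 The Exact Fleet Size

Let $\mathrm{arb}(j)$ be the least weight of a spanning arborescence of $D$ directed away from $j$, where lane $(i,i')$ has weight $\kappa(\tau(i,i'))$.

**Theorem 4** *A fleet of size*

$$\bar F=\max_{i\ne j}\big\{\kappa(\ell(i,j))+\mathrm{arb}(j)\big\}$$

*suffices. If $\kappa(n)=kn$, then $F^*=\bar F$. If $\tau$ is symmetric, then for every $\kappa$,*

$$F^*=\bar F=\kappa(\ell_{\max})+\sum_{e\in T}\kappa(\tau(e)),\tag{10}$$

*where $T$ is a minimum spanning tree for $\tau$.*

**Proof:** *Step 1: a hierarchy with $\bar F$ members.* Put $\lambda=\kappa\circ\tau$. Call a lane $(i,j)$ *tight* if exactly $\lambda(i,j)$ members contain $j$ but not $i$.

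Begin with the $m$ singletons as roots. Consider the digraph that tight lanes induce on the current roots. While it is not strongly connected, choose a strong component with no entering arc, and make the union of its roots their common parent. No tight lane enters the new member, so the hierarchy stays $\lambda$-packed. Each step raises the count on some lane, so the process ends.

At the end there are at least two roots. The roots, and the children of each member, are strongly connected by tight lanes. Lanes between siblings stay tight because later members contain both of their ends or neither.

Let $W$ be the number of members. We claim that $\mathrm{arb}(j)=W-h(j)$. An arborescence from $j$ enters every member not containing $j$, so packing gives $\mathrm{arb}(j)\ge W-h(j)$.

Conversely, span the roots by tight lanes directed away from the root containing $j$. Continue downward, spanning the children of each member from the child that contains $j$ or the member's point of entry. The resulting arborescence uses tight lanes. It enters each member not containing $j$ once, and enters no other member. This proves the claim.

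Put $g=\max_{i\ne j}\{\kappa(\ell(i,j))-h(j)\}$. A tight lane between roots has $h(j)=\lambda(i,j)\le\kappa(\ell(i,j))$, so $g\ge0$. Place a chain of $g$ copies of $D$ above the roots. The hierarchy now has $W+g=\bar F$ members. From here on $h$ counts the copies too, so

$$\kappa(\ell(i,j))\le h(j)\quad\text{for all }i\ne j,\ \text{ with equality for some pair}.\tag{11}$$

*Step 2: the policy.* Number the loads in order, processing those of one period one at a time. Say that a resource is *due by $q$* if it is certain to be available when load $q$ is requested.

A trip of $n$ periods begun at load $q$ is due by $q+\kappa(n)$. Otherwise $\kappa(n)+1$ loads would fall in $n$ consecutive periods.

For $d\in\sigma$, let $h_\sigma(d)$ be the number of members on the path from $\sigma$ down to the leaf $\{d\}$, including both ends. We maintain the following invariant before load $q$:

> Each member $\sigma$ owns one resource. It is at, or bound for, a depot $d\in\sigma$, and is due there by $q+h_\sigma(d)-1$.

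Initially, place each resource at any depot of its owner. The invariant gives every leaf a resource on hand. Let load $q$ go from $i$ to $j$. Release the $m$ resources of the leaves, and proceed as follows.

1. Every nonleaf member passes its resource to the child containing that resource's depot. The required due number is unchanged, since $q$ rises by one and $h_\sigma(d)$ falls by one.

2. The resource released at $i$ carries the load and passes to the root containing $j$. By (11), it is due by $q+h(j)$, as required.

3. In each group of siblings, including the group of roots, exactly one member now owns a resource. Span the group by tight lanes directed away from that member. Each member $\sigma$ without a resource receives one lane $e_\sigma$ from a sibling. If its head is $d$, tightness gives $\lambda(e_\sigma)=h_\sigma(d)$.

4. By induction up the hierarchy, the lanes $e_\sigma$ form an undirected spanning tree of $D$. Match each depot other than $i$ to the first edge on its path to $i$. A depot matched to $e_\sigma$ gives its released resource to $\sigma$. If the depot is the head of $e_\sigma$, the resource stays in place. If it is the tail, the resource is sent along $e_\sigma$, and is due by $q+\lambda(e_\sigma)=(q+1)+h_\sigma(d)-1$.

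The invariant now holds before load $q+1$. Hence $F^*\le\bar F$.

*Step 3: linear budgets.* Let $\kappa(n)=kn$. Carry out Step 1 for $k=1$, obtaining a $\tau$-packed hierarchy with $\bar F/k$ members. Assign $k$ loads to each. For a member other than $D$, use loads from inside it to outside it. For a copy of $D$, use a pair attaining equality in (11). Proposition 3 gives $F^*\ge\bar F$.

*Step 4: symmetric travel times.* Since $\kappa$ is nondecreasing, $\mathrm{arb}(j)=\sum_{e\in T}\kappa(\tau(e))$ for every $j$. So $\bar F$ equals the right side of (10).

For $n=1,\dots,\ell_{\max}$, take as members of depth $\ell_{\max}-n+1$ the components of the graph of lanes with $\tau<n$. Depots $i$ and $j$ are separated only when $n\le\tau(i,j)$, so this hierarchy is $\tau$-packed. Every depot has $h=\ell_{\max}$.

Assign $\kappa(n)-\kappa(n-1)$ loads to each member of index $n$. They leave the member if it is not $D$, and have duration $\ell_{\max}$ if it is. Along a path, any $n'$ consecutive periods contain $\kappa(n+n')-\kappa(n)\le\kappa(n')$ loads for some $n$. Thus Proposition 3 applies. There are $1+|\{e\in T:\tau(e)\ge n\}|$ members of index $n$, and summing over $n$ gives (10). □

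The first term in (10) bounds the resources under load. The second is all that must be added for both safety stock and empty travel. For example, take $m$ depots on a line, one period apart, with $\ell=\tau$ and at most one load per period. The optimal fleet is $2(m-1)$. If each depot uses only its own resources and recalls them after use, at least $m(m-1)$ are needed.

### 5.2 Limits at Individual Depots

Finally, suppose that at most $\hat b(d)$ loads may start at depot $d$ in one period, where $\hat b(d)$ is an integer. We may assume $\hat b(d)\le\kappa(1)$. In this subsection $\tau$ is a metric, and all loads have the same duration $\ell\ge\max\tau$.

We take $\kappa=\lceil\psi\rceil$, where $\psi$ is concave and nondecreasing on $\mathbb Z_+$ and $\psi(0)=0$. Then $\kappa$ is subadditive, and $\psi(n)/n$ is nonincreasing. If $\psi$ is constant for $n\ge1$, we obtain intervals with one absolute budget for the whole horizon, as in Erera et al. Other choices give a sliding-window form of their telescoping budgets.

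Let $\alpha\ge2$ be a *padding parameter* of $\tau$. This means that for each $\Delta>0$ there is a random partition of $D$ into clusters of diameter below $\Delta$ such that each depot, with probability at least $\frac12$, is at least $\Delta/\alpha$ from all other clusters. One can take $\alpha=O(1)$ for planar graph metrics (Klein et al., 1993; Rao, 1999) and for bounded doubling dimension (Gupta et al., 2003). One can always take $\alpha=O(\log m)$ (Bartal, 1996).

Write $N(S,n)$ for the depots within $n$ periods of $S$. Fix a base depot $0$, with $r(0)=0$. For $d\ne0$, let $r(d)$ be the least integer $n\ge1$ such that

$$\tau(d,0)\le n\qquad\text{or}\qquad\hat b(N(d,n))\ge\psi(n)/n.$$

The triangle inequality gives $|r(d)-r(d')|\le\tau(d,d')$.

The *hub policy* is built as follows. Scan the depots in nondecreasing order of $r$. Attach $d$ to an existing hub within $2r(d)$ if there is one, and otherwise make $d$ a hub. Join the hubs by a minimum spanning tree $T$, rooted at $0$. Each load triggers, at once, one empty move on every link of the path from $0$ to its origin. Returned resources are sent to $0$. The initial stocks are

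- $2r(d)\hat b(d)$ at a depot $d$ that is not a hub;
- $\kappa(\tau(e))$ at a hub with parent edge $e$;
- $2\Lambda$ at the base, where $\Lambda=\min\{\kappa(\ell),\ell\,\hat b(D)\}$.

**Theorem 5** *Under the assumptions of this subsection, the hub policy serves every admissible sequence with at most $(96\alpha+4)F^*$ resources.*

**Proof:** A resource leaving a depot other than $0$ is replaced after the travel time from that depot's parent. One leaving $0$ is replaced within $2\ell$ periods. Each stock covers the largest outflow in its replacement time, so the policy never fails. It uses at most $2\Lambda+2L+M$ resources, where

$$L=\sum_d\hat b(d)r(d),\qquad M=\sum_{e\in T}\kappa(\tau(e)).$$

The function $\lceil\min\{\psi(n),n\hat b(D)\}\rceil$ is subadditive, so it is the cumulative load count of an admissible sequence. That sequence has $\Lambda$ loads under way at once. Hence $\Lambda\le F^*$. We bound $L$ and $M$ by Proposition 3, using hierarchies that avoid $0$ and sending all loads to $0$.

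*Bounding $L$.* Put $d$ in class $j$ if $2^j\le r(d)<2^{j+1}$. Keep the even or the odd classes, whichever contribute at least $L/2$. For each kept class $j$, choose a partition with $\Delta=2^j$ in which the depots at least $2^j/\alpha$ from other clusters carry at least half of the class's contribution. A *group* consists of these class-$j$ depots within one cluster.

A group $G$ of class $j$ is at least $2^j/\alpha$ from every other group and from $0$. Within a class this follows from padding. In the other cases it follows from $|r(d)-r(d')|\le\tau(d,d')$.

Put $n_j=\lceil2^j/(2\alpha)\rceil$, and form the chain $N(G,n_j-1)\supseteq\dots\supseteq N(G,0)$. The chains are disjoint and avoid $0$. They are $\tau$-packed by the triangle inequality. Give each member $\hat b(d)$ loads from every $d\in G$.

These loads are admissible. If $j=0$, the group is a single depot and $n_0=1$. If $j\ge1$ and $d\in G$, then $G\subseteq N(d,2^j-1)$ and $n_j\le2^j-1<r(d)$. Hence $\hat b(G)<\psi(n)/n$ for all $n\le n_j$. Since $n_j\ge r(d)/(4\alpha)$ and the groups carry at least $L/4$, we obtain $L\le16\alpha F^*$.

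*Bounding $M$.* For each $n\ge1$, join hubs that are at most $2n-2$ apart. For each component $Q$ not containing $0$, take the member $N(Q,n-1)$. Its parent is the member of index $n+1$ containing it, if there is one.

The triangle inequality shows that these members form a hierarchy avoiding $0$. If a member of index $n$ contains $j$, its ancestors of index at least $n+\tau(i,j)$ contain $i$. So the hierarchy is $\tau$-packed. It has $|\{e\in T:\tau(e)\ge2n-1\}|$ members of index $n$.

Give a member $\kappa(n)-\kappa(n-1)$ loads if some hub $p\in Q$ has $r(p)<n$, and none otherwise. The window budgets hold as in Theorem 4. For the depot limits, note that the member contains $B_p=N(p,r(p))$. Since $\tau(p,0)>2r(p)$, we have

$$\hat b(B_p)\ge\psi(r(p))/r(p)\ge\psi(n)-\psi(n-1).$$

By integrality, $\hat b(B_p)\ge\kappa(n)-\kappa(n-1)$. Charging each member without loads to one of its hubs gives

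$$F^*\ \ge\ \sum_{e\in T}\kappa(\lceil\tau(e)/2\rceil)-\sum_{p\ne0}\kappa(r(p))\ \ge\ \frac M2-\sum_{p\ne0}r(p)\,\hat b(B_p).$$

The scan makes the balls $B_p$ disjoint. Every $d\in B_p$ has $r(d)>r(p)/2$, since otherwise an earlier hub would lie within $r(p)+2r(d)\le2r(p)$ of $p$. The last sum is therefore at most $2L$, and $M\le2F^*+4L$.

Altogether, $2\Lambda+2L+M\le4F^*+6L\le(96\alpha+4)F^*$. □

Erera et al. proposed designating hubs as the only providers of reactive support, on grounds of practical appeal. Theorem 5 shows that, in this stationary setting and on planar or doubling metrics, such a structure loses only a constant factor, provided the hubs also relay resources to one another along a tree.
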